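# One Sweep, Every Index: Model-Free Learning of Whittle Indices at the Minimax Rate in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Average-Reward Reinforcement Learning, Restless Bandits, Whittle Index

## Contributions

1. We give a model-free algorithm that learns all $N$ Whittle indices of an arm with $O(N)$ memory and constant work per sample. A lower bound shows that its sample complexity is minimax optimal at high accuracy, up to logarithmic factors.

   *Context:* The provably convergent tabular schemes of Avrachenkov and Borkar (2022) and Robledo et al. (2022) use $\Theta(N^2)$ memory and $\Theta(N)$ work per sample, and have no rate. The rate $T^{-1/2}$ in the number of samples was known for a method that stores the whole model (Charles-Rebuffé et al., 2025).

2. We prove that a recursion without step sizes learns a convex one-parameter family of MDPs for the leading-order cost of one member.

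   *Context:* Rojas and Lee (2024) also place a parameter in the reward and move it together with one value table. A special case of our recursion is Speedy Q-learning (Azar et al., 2011), whose known bound is quartic in the horizon. We show that this bound is tight, and that batching makes it cubic.

## Abstract

The Whittle index of a state is the activation penalty at which the two actions of a restless arm are equally good. Standard model-free methods search for this penalty separately for each state, so they store as many numbers as the model contains. We instead treat the penalty as a subtask in an extended reward and move it once across its range, while one value table follows it. For an arm with $N$ states, mixing time $\tau$ and conditioning parameter $\kappa$, this learns all normalized indices to accuracy $\varepsilon$ from
$$\tilde O\!\left(\frac{N\tau^3}{(\kappa\varepsilon)^2}+\frac{N\tau^4}{(\kappa\varepsilon)^{3/2}}\right)$$
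samples, in the same time and with $O(N)$ memory. We prove that every algorithm needs the first term. The method covers average and discounted reward, runs on a single trajectory, and returns confidence intervals. Its analysis rests on a new law of total variance for convex families of value functions.

## 1 Introduction

A restless bandit allocates a limited number of activations among arms that evolve as Markov decision processes (MDPs). The standard policy activates the arms whose states have the largest *Whittle indices* (Whittle, 1988; Weber and Weiss, 1990). When the dynamics are unknown, these indices must be learned.

Existing methods fall into two groups. Model-free schemes have asymptotic or slow guarantees, and the standard tabular ones keep a separate value table for every state. The model-based method of Charles-Rebuffé et al. (2025) converges at rate $T^{-1/2}$, but it stores and repeatedly solves an estimated model. Its constants depend on the unknown arm, and its authors leave a computable learning time open. Two questions therefore remain. How many samples do Whittle indices require? Can that number be attained without storing anything as large as the model?

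We answer both in the high-accuracy regime. We view the penalty as a subtask, in the language of the reward-extended approach that Rojas and Lee (2024) introduced for conditional value-at-risk. Our method is a one-line recursion that passes through the optimal value function of every penalty. To leading order, the entire pass costs as much as estimating one optimal value function.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 motivates treating the penalty as a subtask. Section 5 develops the general method, Section 6 applies it to Whittle indices, and Section 7 states its limitations. Pseudocode and full proofs are in the appendices.

## 2 Related Work

**Computing and Learning Whittle Indices:** With a known model, the indices can be found by increasing the penalty and following the optimal policy (Niño-Mora, 2007). Gast et al. (2023) do this in $O(N^{2.53})$ operations. Our method is a stochastic counterpart of these parametric algorithms.

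With an unknown model, Avrachenkov and Borkar (2022) and Robledo et al. (2022) prove asymptotic convergence of two-timescale Q-learning with one table per reference state. The same quadratic storage occurs in Q-learning for Gittins indices (Duff, 1995; Dhankhar et al., 2024). Xiong and Li (2023) obtain a squared-error rate of $T^{-2/3}$ for a neural variant. In the comparison made by Charles-Rebuffé et al. (2025), no tabular model-free method has a rate. We know of no earlier minimax lower bound for Whittle indices.

**Sample-Efficient Learning of One MDP:** Estimating the optimal action values of a discounted MDP with horizon $H=1/(1-\gamma)$ takes $\tilde\Theta(H^3/\varepsilon^2)$ samples per state-action pair (Azar et al., 2013). Variance reduction attains this without a model (Sidford et al., 2018; Wainwright, 2019). Recursive estimation from differences of iterates is used by Azar et al. (2011), Nguyen et al. (2017), Jin et al. (2024) and Lee et al. (2025), and we use it too.

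For discounted arms, these results give two baselines. One can store an empirical model and solve it on a grid of penalties. A union bound then gives the cubic sample complexity, but not our time or memory. Alternatively, one can rerun a model-free solver for each state or each grid point, which multiplies the cost by their number.

## 3 Preliminaries

### 3.1 Average-Reward Reinforcement Learning

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$ and random rewards in $[0,1]$. Let $N=|\mathcal S|$. For a pair $x=(s,a)$, let $Pv(x)$ and $\operatorname{Var}_x(v)$ be the mean and variance of $v$ under $P(\cdot\mid x)$. Write $\operatorname{sp}(v)=\max v-\min v$.

A randomized decision rule $\pi$ acts on tables by $\Pi Q(s)=\sum_a\pi(a\mid s)Q(s,a)$. Its transition matrix is $P_\pi=\Pi P$.

**Assumption 3.1 (Mixing).** There is an integer $\tau\ge1$ such that, for all decision rules $\pi_1,\dots,\pi_\tau$ and all $v$,
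$$\operatorname{sp}(P_{\pi_1}\cdots P_{\pi_\tau}v)\le\tfrac12\operatorname{sp}(v).$$

For any mean reward $r$, the optimality equation
$$g+h(s)=\max_a q(s,a),\qquad q=r+Ph \tag{1}$$
then has a solution, and $h$ is unique up to a constant (Appendix B.1).

A *sample* at $x$ consists of a reward $R$ and a random probability vector $\nu$ with mean $P(\cdot\mid x)$. Ordinarily $\nu=\mathbf 1_{S'}$, the point mass at the next state. Two other choices show the scope of the assumption.

- **Unichain MDPs.** Taking $\nu=\frac12(\mathbf 1_s+\mathbf 1_{S'})$ makes the kernel lazy. For every unichain MDP, the lazy kernel satisfies Assumption 3.1 with some finite $\tau$.
- **Discounted MDPs.** Taking $\nu=\gamma\mathbf 1_{S'}+(1-\gamma)\mathbf 1_o$, for a fixed state $o$, gives an average-reward MDP with $\tau=\lceil1/(1-\gamma)\rceil$.

Both transformations preserve the differences $q(s,a)-q(s,a')$. These claims are proved in Appendix B.1.

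We count arithmetic operations and stored real numbers. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors, including those in the failure probability $\zeta$.

### 3.2 Whittle Indices

An *arm* is an MDP with actions $0$ (passive) and $1$ (active). Let $\alpha_\lambda(s)=q(s,1)-q(s,0)$, where $q$ solves (1) for the reward $R-\lambda a$. The arm is *indexable* if the set $\{s:\alpha_\lambda(s)\le0\}$ grows with $\lambda$. The Whittle index of $s$ is then
$$\lambda^*(s)=\min\{\lambda:\alpha_\lambda(s)\le0\}.$$

To cover all penalties at once, we use the coordinates
$$z=\frac{\lambda}{1+|\lambda|},\qquad D_z(s)=(1-|z|)\,\alpha_\lambda(s),$$
with $D_{-1}=1$ and $D_1=-1$. The *normalized index* $z^*(s)$ is the image of $\lambda^*(s)$. It defines the same priority order, and
$$|\lambda-\lambda'|\le(1+|\lambda|)(1+|\lambda'|)\,|z-z'|.$$

An indexable arm is *$\kappa$-regular* if $|D_z(s)|\ge\kappa|z-z^*(s)|$ for all $z$ and $s$. Each function $z\mapsto D_z(s)$ is continuous and has finitely many affine pieces, since $\alpha_\lambda(s)$ does (Gast et al., 2023). Thus an indexable arm is $\kappa$-regular for some $\kappa>0$ whenever each state has only one indifference penalty.

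## 4 The Penalty as a Subtask

The definition of $\lambda^*(s)$ has two levels: an inner MDP, and an outer search for the penalty. Since the search depends on $s$, two-timescale methods also augment the table with a reference state.

Rojas and Lee (2024), building on Wan et al. (2021), address the same two obstacles in risk-aware control. They call the outer scalar a *subtask*, insert it into the reward through a piecewise linear function, and update it together with a single value table. Because the updates share a temporal-difference (TD) error, their increments can be summed into a relation between the subtask and the table.

Our method resembles this design, but their subtask is steered toward one value, whereas we need $N$ values. We therefore prescribe the motion of the subtask and let the table follow. Each index is recorded as the subtask passes it. Our proofs do not rely on their convergence results.

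## 5 Reward-Extended Sweeping

**Definition 5.1 (Convex subtask function).** A function $f(R,a,z)$, with $z\in[-1,1]$, is a convex subtask function if:

i) it is convex, nondecreasing and $3$-Lipschitz in $z$; and

ii) $f(R,a,-1)=f_0(a)$ does not depend on $R$, where $f_0(a)\in[-1,0]$ and $\max_af_0(a)=0$.

Let $r^z(x)=\mathbb E f(R,a,z)$, and let $g^z,h^z,q^z$ solve (1) for $r^z$. Condition (ii) gives a known starting point: $h^{-1}=0$ and $q^{-1}=f_0$.

### 5.1 The Increment of the TD Error

The sweep has $n$ rounds, with subtask values $z_t=-1+2t/n$. Start from $Q_0=f_0$ and $V_{-1}=V_0=0$.

Up to a constant, the TD error of a sample under the extended reward is $\delta(z,V)=f(R,a,z)+\nu V-Q(x)$. We use the change in this error when the subtask and the value table both advance:
$$
\begin{aligned}
\beta_t&=\delta(z_t,V_{t-1})-\delta(z_{t-1},V_{t-2})\\
&=f(R,a,z_t)-f(R,a,z_{t-1})+\nu(V_{t-1}-V_{t-2}).
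\end{aligned}\tag{2}
$$
Let $\bar\beta_t(x)$ be its average over $m$ fresh independent samples at $x$. The update is
$$Q_t(x)=Q_{t-1}(x)+\bar\beta_t(x),\qquad V_t(s)=\max_aQ_t(s,a).\tag{3}$$

**Theorem 5.1.** Let $\xi_t$ be $\bar\beta_t$ minus its mean given the earlier rounds, and let $E_t=\sum_{u=1}^t\xi_u$. Then
$$Q_t=r^{z_t}+PV_{t-1}+E_t.\tag{4}$$

*Proof.* The identity holds at $t=0$. The conditional mean of $\bar\beta_t$ is $(r^{z_t}+PV_{t-1})-(r^{z_{t-1}}+PV_{t-2})$. Summing (3) proves the claim. ∎

Thus the sweep is value iteration with a slowly changing reward, perturbed by a martingale.

### 5.2 The Sweep Algorithm

Recursion (3) can be run in place, with $O(|\mathcal S||\mathcal A|)$ memory and constant amortized work per sample.

**Theorem 5.2 (informal).** Let Assumption 3.1 hold and let $\theta\in(0,1)$. There are
$$n=\tilde O(\tau^2/\theta),\qquad m=\tilde O(\tau/\theta+\tau^2/\sqrt\theta)$$
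such that, with probability at least $1-\zeta$,
$$\operatorname{sp}(Q_t-q^z)\le\theta\quad\text{for all }t\text{ and all }z\text{ with }|z-z_t|\le2/n.\tag{5}$$
The entire sweep uses $nm=\tilde O(\tau^3\theta^{-2}+\tau^4\theta^{-3/2})$ samples per pair.

The formal statement is Theorem B.1.

**Remark 5.1.** Hoeffding's inequality alone gives $\tau^4/\theta^2$. The usual law of total variance saves a factor $\tau$ for one fixed value function. Here $E_t$ contains the increments of all earlier value functions, which belong to different policies. Lemma B.4 shows that convexity in $z$ controls their combined variance along *every* policy.

**Remark 5.2 (One trajectory).** Suppose a stationary behavior policy makes the chain of pairs irreducible. Let $\mu_{\min}$ be its smallest stationary probability, and let $t_{\rm hit}$ be its largest expected hitting or return time. Each round can use the first $m$ visits to each pair. Then (5) still holds, and the expected trajectory length is
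$$O\big(nm/\mu_{\min}+n\,t_{\rm hit}\ln(2|\mathcal S||\mathcal A|)\big).$$
See Appendix B.5.

The batches are necessary. Take a discounted MDP with optimal action values $Q^*$, let $o$ be an added absorbing state with reward zero, and set $f=(1+z)R/2$. For $m=1$, the table $nQ_t/t$ is exactly the $t$-th iterate of Speedy Q-learning started at zero.

**Theorem 5.3.** In this setting, let $H=1/(1-\gamma)$.

a) With the batches of Theorem 5.2, $\|Q_n-Q^*\|_\infty\le\theta$ with probability at least $1-\zeta$, using $\tilde O(H^3\theta^{-2}+H^4\theta^{-3/2})$ samples per pair.

b) For every integer $H\ge2$, there is an MDP with two actions and $O(H^2)$ states on which $m=1$ gives $\mathbb E\|Q_n-Q^*\|_\infty\ge cH^2/\sqrt n$ for all $n\ge CH^2$.

Part (b) matches the upper bound of Azar et al. (2011) up to logarithms. The proof is in Appendix D.

## 6 Case Study: Learning All Whittle Indices

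For an arm, we use the piecewise linear subtask function
$$f(R,a,z)=(1-|z|)R-za+z+2z^+.\tag{6}$$
Its first two terms equal $(1-|z|)(R-\lambda a)$. The last two are the same for all states and actions. Hence $q^z(s,1)-q^z(s,0)=D_z(s)$.

The slope of (6) is $1+R-a$ for $z<0$ and $3-R-a$ for $z>0$. Both lie in $[0,3]$, and the second is at least the first. Also $f(R,a,-1)=a-1$. So Definition 5.1 holds.

Let $\hat D_t(s)=Q_t(s,1)-Q_t(s,0)$. During the sweep we keep two numbers per state:
$$Z(s)=\max\{z_t:\hat D_t(s)>\theta\},\qquad Z'(s)=\min\big(\{z_t:\hat D_t(s)<-\theta\}\cup\{1\}\big).\tag{7}$$
The first set is nonempty because $\hat D_0=1$.

**Theorem 6.1 (Upper bound).** Let an arm satisfy Assumption 3.1, and run the sweep with the parameters of Theorem 5.2. It uses $\tilde O\big(N(\tau^3\theta^{-2}+\tau^4\theta^{-3/2})\big)$ samples and operations, and $O(N)$ memory. With probability at least $1-\zeta$, all of the following hold.

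a) If the arm is indexable, then $Z(s)<z^*(s)\le Z'(s)$ for every $s$. In particular, $Z(s)\ge Z'(s)$ for some $s$ certifies that it is not indexable.

b) Suppose $Z(s)<Z'(s)$ for all $s$. For any penalty $\lambda$, consider a stationary policy that is active where $Z(s)>z$ and passive where $Z(s)<z$. Its penalized average reward is within $2\theta(1+|\lambda|)$ of the optimum.

c) If the arm is $\kappa$-regular, then $Z(s)$ and $Z'(s)$ are within $2\theta/\kappa$ of $z^*(s)$ for every $s$.

Parts (a) and (b) need no regularity. Taking $\theta=\kappa\varepsilon/2$ in (c) gives the bound in the abstract.

**Theorem 6.2 (Lower bound).** Let $N\ge5$ and $\tau\ge3$ be integers, let $0<\kappa\le1/2$, and let $0<\varepsilon\le1/8$. Consider an algorithm that adaptively samples rewards and next states at pairs of its choice. Suppose that, on every $\kappa$-regular $N$-state arm satisfying Assumption 3.1, it estimates all normalized indices within $\varepsilon$ with probability at least $3/4$. Then on some such arm its expected number of samples is at least
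$$c\,\frac{N\tau^3}{(\kappa\varepsilon)^2}.$$
The same holds for discounted arms with $\gamma=1-1/\tau$.

Both theorems are proved in Appendix C. For $\kappa\varepsilon\le\tau^{-2}$, they show that the minimax sample complexity is $\tilde\Theta\big(N\tau^3/(\kappa\varepsilon)^2\big)$. The sweep attains it with running time of the same order and memory proportional to its output.

**Remark 6.1 (No tuning).** Take $n=m$ and use threshold zero in (7). Once $n\ge50\tau^2\iota$, with $\iota$ the logarithm in Theorem B.1, that theorem gives tracking error $\theta'=\tilde O(\tau^2/n)$. The sign of $\hat D$ changes at $Z(s)$ unless $Z(s)=1$, and in either case $|D_{Z(s)}(s)|\le\theta'$. The index error is therefore at most $\theta'/\kappa$. Since the sweep uses $T=2Nn^2$ samples, this is the rate $\tilde O(T^{-1/2})$ without knowledge of $\tau$ or $\kappa$.

## 7 Discussion, Limitations, and Future Work

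Treating the penalty as a subtask removes both the reference state and the outer search from Whittle index learning. At high accuracy, storing a model gives no worst-case statistical advantage beyond logarithmic factors.

There are three main limitations. First, when $\kappa\varepsilon>\tau^{-2}$, our bounds differ by the factor $\tau\sqrt{\kappa\varepsilon}\le\tau$. We do not know whether the second term of the upper bound can be removed. Second, $\tau$ is defined over sequences of decision rules. It can exceed the mixing time of every stationary policy, and the confidence intervals require an upper bound on it. Third, the lower bound concerns a simulator, and we do not claim that the trajectory length in Remark 5.2 is optimal.

We have not evaluated the method empirically. Regret while the arms are being controlled, and extensions to function approximation, remain to be studied.

## A The Whittle Sweep Algorithm

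```
Input: rounds n, batch size m, threshold θ, and f from (6)
For all s, a:  Q(s,a) ← a − 1,  V(s) ← 0,  Δ(s) ← 0,  Z(s) ← −1,  Z'(s) ← 1
for t = 1, …, n:
    z ← −1 + 2t/n
    for each pair (s,a), and each of m fresh samples (R, ν) at that pair:
        β ← f(R, a, z) − f(R, a, z − 2/n) + νΔ
        Q(s,a) ← Q(s,a) + β/m
    for each state s:
        Δ(s) ← max_a Q(s,a) − V(s)
        V(s) ← V(s) + Δ(s)
        if Q(s,1) − Q(s,0) >  θ:  Z(s)  ← z
        if Q(s,1) − Q(s,0) < −θ:  Z'(s) ← min(Z'(s), z)
return Z, Z'
```

Each choice of $\nu$ in Section 3.1 has at most two nonzero entries, so $\nu\Delta$ takes constant time.

## B Convergence Proofs

We first bound the martingale $E_t$ by its accumulated variance. We then bound that variance along every policy, and finally propagate the errors through (4).

**Theorem B.1.** Let Assumption 3.1 hold, let $f$ be a convex subtask function, and let $\zeta\in(0,1)$. Set $\iota=\ln(16\tau n|\mathcal S||\mathcal A|/\zeta)$. Suppose $n\ge2\tau\iota$ and $m\ge50\tau^2\iota$. With probability at least $1-\zeta$, for all $0\le t\le n$ and all $z\in[-1,1]$ with $|z-z_t|\le2/n$,
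$$\operatorname{sp}(Q_t-q^z)\le C\left(\frac{\tau^2}{n}+\frac{\tau^{3/2}\iota^2}{\sqrt{nm}}+\frac{\tau^3\iota^3}{m\sqrt n}\right).$$

Theorem 5.2 follows by making each of the three contributions at most $\theta/3$.

Write $\nabla y_t=y_t-y_{t-1}$ and $\Delta_t=\nabla V_t$. Abbreviate $r^{z_t},g^{z_t},h^{z_t},q^{z_t}$ to $r_t,g_t,h_t,q_t$. Set
$$b=\frac6n,\qquad \sigma=5\tau b\sqrt{\frac{\iota}{2m}},\qquad k=\tau\lceil\log_2(8\tau n)\rceil.$$
The hypotheses give $\sigma\le b/2$ and $k\le2\tau\iota\le n$. In each round, the increment of $f$ lies in $[0,b]$.

### B.1 Consequences of Mixing

We use two facts repeatedly.

**(L)** For any tables $Q,Q'$, there is a decision rule with $\max_aQ-\max_aQ'=\Pi(Q-Q')$. Indeed, at each state the left side lies between the smallest and largest entries of $Q-Q'$.

**(M)** A product of $j$ matrices $P_\pi$ multiplies spans by at most $2^{-\lfloor j/\tau\rfloor}$. These factors sum to $2\tau$ over $j\ge0$.

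By (L) and (M), the $\tau$-th power of the Bellman operator is a contraction modulo constants. Its unique fixed point is also fixed by the operator itself. This proves existence and uniqueness in (1).

**Lemma B.1.** If $|z-z'|\le2/n$, then $\operatorname{sp}(h^z-h^{z'})\le2\tau b$ and $\operatorname{sp}(q^z-q^{z'})\le3\tau b$.

*Proof.* By (L), up to a constant,
$$h^z-h^{z'}=\Pi(r^z-r^{z'})+P_\pi(h^z-h^{z'}).$$
Iterate this identity, and use (M) and $\operatorname{sp}(r^z-r^{z'})\le b$. The second bound follows from $q=r+Ph$. ∎

**The transformations of Section 3.1.** For the lazy kernel, $(g,2h)$ solves (1), so action differences are unchanged.

To see that it mixes, fix two initial states and a sequence of deterministic rules. By laziness, the two sets of states reachable after $j$ steps are nondecreasing in $j$. While they are disjoint, they cannot both be closed under the next rule, because the MDP is unichain. So one of them grows, and they meet within $N-1$ steps.

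Any two rows of a product of $N-1$ such matrices therefore overlap, so the product strictly contracts the span. There are finitely many such products, and products of randomized rules are convex combinations of them. Hence $\tau$ is finite.

For the discounted transformation, let $V^*$ be the optimal discounted value. Then $h=V^*$ and $g=(1-\gamma)V^*(o)$ solve (1), with the same action differences. Each step contracts the span by $\gamma$, and $\gamma^{1/(1-\gamma)}\le1/2$.

### B.2 Concentration

Define the accumulated variance
$$W(x)=\sum_{t=1}^n\big(b^2+\operatorname{Var}_x(\Delta_{t-1})\big).$$

**Lemma B.2.** With probability at least $1-\zeta$, for all $t\le n$ and all $x$,
$$|\xi_t(x)|\le\sigma,\qquad \operatorname{sp}(\Delta_t)\le4\tau b,\qquad |E_t(x)|\le\sqrt{\frac{8\iota W(x)}m}+\frac{4\tau b\iota}m.$$

*Proof.* Let $I_t$ be the indicator of $\operatorname{sp}(\Delta_{t-1})\le4\tau b$. It is known before round $t$. When $I_t=1$, each $\beta_t$ lies in an interval of length $5\tau b$ determined by the past. By Hoeffding's inequality, $|I_t\xi_t(x)|\le\sigma$ for all $t,x$, except with probability $2n|\mathcal S||\mathcal A|e^{-\iota}$.

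By (4) and (L),
$$\Delta_t=\Pi_t(\nabla r_t+\xi_t)+P_{\pi_t}\Delta_{t-1},\qquad\Delta_0=0.$$
On the Hoeffding event, if $I_1=\dots=I_t=1$, then each term $\nabla r_u+\xi_u$ with $u\le t$ has span at most $b+2\sigma\le2b$. Fact (M) gives $\operatorname{sp}(\Delta_t)\le4\tau b$, so $I_{t+1}=1$. Induction proves the first two claims. They imply $nb^2\le W(x)\le5\tau^2nb^2$.

For the third claim we use the inequality of Freedman (1975). For a martingale with increments bounded by $B$, the probability that at some time its absolute value exceeds $\sqrt{2v\iota}+2B\iota/3$ while its predictable variation is at most $v$ is at most $2e^{-\iota}$.

Reveal $\sum_uI_u\xi_u(x)$ one sample at a time. Its increments are bounded by $5\tau b/m$. Jensen's inequality gives $\operatorname{Var}(\nu\Delta)\le\operatorname{Var}_x(\Delta)$ for fixed $\Delta$. The conditional variance of $\beta_t$ is therefore at most $b^2/2+2\operatorname{Var}_x(\Delta_{t-1})$, and the predictable variation is at most $2W(x)/m$.

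Apply Freedman's inequality with $v=2^{i+1}nb^2/m$ for $0\le i\le\lceil\log_2(5\tau^2)\rceil$. There are at most $4\tau$ such values. On the Hoeffding event, one of them lies in $[2W(x)/m,\,4W(x)/m]$, which gives the third claim. The total failure probability is at most $(2n+8\tau)|\mathcal S||\mathcal A|e^{-\iota}\le\zeta$. ∎

From now on, fix an outcome on which Lemma B.2 holds. The rest of the proof of Theorem B.1 is deterministic.

### B.3 A Law of Total Variance for the Whole Sweep

Call a sequence $(y_t)$, indexed by the integers $t\le n$, *$\eta$-convex* if
$$\frac{y_t-y_u}{t-u}-\frac{y_v-y_t}{v-t}\le\eta\qquad\text{for all }u<t<v\le n.$$
Adding sequences adds their parameters. Convex combinations and delays preserve $\eta$-convexity.

Pointwise maxima also preserve it, with no loss in $\eta$. To see this, choose the sequence that attains the maximum at $t$. Replacing its values at $u$ and $v$ by larger ones only decreases the left side.

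The next lemma is an approximate, discrete form of a classical fact. A convex function has the least Dirichlet energy among the functions below it with the same boundary values.

**Lemma B.3.** Let $y$ be $\eta$-convex, with $y_t=0$ for $t\le0$ and $\nabla y_t\le B$ for all $t$. If $w_t\le y_t$ for $0\le t\le n$, then
$$\sum_{t=1}^n(\nabla y_t)^2\le\sum_{t=1}^n(\nabla w_t)^2+2B(y_n-w_n)+4n\eta^2.$$

*Proof.* For $u<t$ we have $\nabla y_u\le\nabla y_t+2\eta$. If $t=u+1$, this follows from the definition. Otherwise, compare both increments with the secant slope over $[u,t-1]$.

Hence $G_t=\max_{u\le t}\nabla y_u$ is nondecreasing, lies in $[0,B]$, and satisfies $|G_t-\nabla y_t|\le2\eta$. Put $d=y-w\ge0$. Then
$$
\begin{aligned}
(\nabla y_t)^2-(\nabla w_t)^2&=2G_t\nabla d_t+2(\nabla y_t-G_t)\nabla d_t-(\nabla d_t)^2\\
&\le2G_t\nabla d_t+4\eta^2.
\end{aligned}
$$
Summation by parts finishes the proof:
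$$\sum_{t=1}^nG_t\nabla d_t=G_nd_n-G_1d_0-\sum_{t=1}^{n-1}(G_{t+1}-G_t)d_t\le Bd_n.\qquad∎$$

**Lemma B.4.** Let $X_i=(S_i,A_i)$ be the chain of pairs generated by $P$, from any initial pair and under any sequence of decision rules. With $W$ held fixed,
$$\sum_{i=0}^{k-1}\mathbb E\,W(X_i)\le C\,\frac{k^2}{n}\left(1+\frac{k\tau^2\iota}{m}\right).$$

*Proof.* **Step 1: finite-horizon values.** Put $\rho_t=r_t+E_t$. For $t\le0$, put $r_t=f_0$, $E_t=0$ and $V_t=0$. By (4), $V_t=\max_a(\rho_t+PV_{t-1})$ for all $t\le n$. Define
$$U^0_t=0,\qquad U^j_t=\max_a\big(\rho_t+PU^{j-1}_{t-1}\big).$$
Since $|\nabla\rho_t|\le2b$ and $bn=6$, we have $|\rho_n|\le13$. Induction on $j$ gives
$$U^j_t=0\ \ (t\le0),\qquad|\nabla U^j_t|\le2jb,\qquad|U^j_n|\le12j.\tag{8}$$

Each sequence $r_t(x)$ is convex, including at $t=0$, because $f$ is convex and nondecreasing. The secant slopes of $E_t(x)$ are at most $\sigma$ in absolute value. So $\rho_t(x)$ is $2\sigma$-convex. By the closure properties above, $U^j_t(s)$ is $2j\sigma$-convex in $t$.

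**Step 2: comparison with the algorithm.** For $j\ge k$, facts (L) and (M) give
$$\operatorname{sp}(V_t-U^j_t)\le2^{-k/\tau}\operatorname{sp}(V_{t-j})\le\frac{4\tau bn}{8\tau n}=\frac b2.$$
Thus $\operatorname{sp}(\Delta_t-\nabla U^j_t)\le b$. Setting $W^j(x)=\sum_{t=1}^n\operatorname{Var}_x(\nabla U^j_{t-1})$, we obtain
$$W(x)\le2W^j(x)+\tfrac32nb^2=2W^j(x)+9b\qquad(j\ge k).\tag{9}$$

**Step 3: an inequality for every action.** Let $\mathcal E^j(s)=\sum_{t=1}^n(\nabla U^j_t(s))^2$. Fix $1\le j\le2k$ and any pair $x=(s,a)$. Apply Lemma B.3 with
$$y_t=U^j_t(s),\qquad w_t=\rho_t(x)+PU^{j-1}_{t-1}(x),\qquad B=4kb,\qquad\eta=4k\sigma.$$
By (8), $(\nabla w_t)^2\le(P\nabla U^{j-1}_{t-1}(x))^2+8jb^2$. Since $(Pv)^2=P(v^2)-\operatorname{Var}_x(v)$,
$$\sum_{t=1}^n(\nabla w_t)^2\le P\mathcal E^{j-1}(x)-W^{j-1}(x)+96kb.$$
Also, $|\rho_n|\le13$ and $|\nabla U^{j-1}_n|\le4kb\le24$, so
$$y_n-w_n\le U^j_n(s)-PU^{j-1}_n(x)+37.$$
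With $\Phi^j=\mathcal E^j-8kb\,U^j_n$, Lemma B.3 therefore gives
$$W^{j-1}(x)\le P\Phi^{j-1}(x)-\Phi^j(s)+392kb+64nk^2\sigma^2.\tag{10}$$

**Step 4: telescoping.** Apply (10) at $X_i$ with $j=2k-i$, for $0\le i<k$. After taking expectations and summing, the potential terms reduce to $\mathbb E\Phi^k(S_k)-\Phi^{2k}(S_0)$. By (8), all values of $\Phi^j$ with $j\le2k$ lie in $[-192k^2b,\,288k^2b]$. Hence
$$\sum_{i=0}^{k-1}\mathbb E\,W^{2k-i-1}(X_i)\le872k^2b+64nk^3\sigma^2.$$
All the superscripts are at least $k$, so (9) applies. Substituting the values of $b$ and $\sigma$ proves the lemma. ∎

### B.4 Proof of Theorem B.1

Let $e_t=Q_t-q_t$, so that $e_0=0$. By (L), there are decision rules with $V_t-h_t-g_t=\Pi_te_t$. Equation (4) gives
$$e_t=E_t+P(h_{t-1}-h_t)+P\Pi_{t-1}e_{t-1}+g_{t-1}.$$
Fix $t$, and set $M_0=I$ and $M_i=P\Pi_{t-1}\cdots P\Pi_{t-i}$. Up to a constant,
$$e_t=\sum_{i=0}^{t-1}M_iP(h_{t-i-1}-h_{t-i})+\sum_{i=0}^{t-1}M_iE_{t-i}.\tag{11}$$

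*The first sum.* The matrix $M_iP$ contains $i$ consecutive factors $P_\pi$. By (M) and Lemma B.1, this sum has span at most $4\tau^2b$.

*The second sum, for $i\ge k$.* The matrix $M_i$ contains $i-1$ consecutive factors $P_\pi$, and $\operatorname{sp}(E_u)\le2n\sigma\le6$. These terms have total span at most $6\cdot4\tau\,2^{-k/\tau}\le3/n$.

*The second sum, for $i<k$.* The matrix $M_i$ is the $i$-step transition matrix of a chain of pairs that uses the rules $\pi_{t-1},\pi_{t-2},\dots$. If $t<k$, extend this sequence arbitrarily. The rules depend on the data, but Lemma B.4 holds for all sequences on the fixed outcome. By Lemma B.2 and Cauchy–Schwarz, these terms sum, in each coordinate, to at most
$$\sqrt{\frac{8\iota k}{m}\sum_{i<k}\mathbb E\,W(X_i)}+\frac{4k\tau b\iota}{m}\le C\left(\frac{\tau^{3/2}\iota^2}{\sqrt{nm}}+\frac{\tau^3\iota^3}{m\sqrt n}\right)$$
in absolute value. Here we used Lemma B.4 and $k\le2\tau\iota$.

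Adding the three bounds proves the theorem at $z=z_t$. Lemma B.1 extends it to $|z-z_t|\le2/n$. ∎

### B.5 Sampling from One Trajectory

Attach an independent sequence of samples to each round and each pair. Generate the trajectory by reading the next unused sample for the current round and pair. This gives the correct law. The algorithm uses exactly the first $m$ entries of each sequence, so Theorem B.1 applies unchanged.

Let $L$ be a hitting or return time in the chain of pairs. For integers $p\ge2$, we have $L^p\le p\sum_{i<L}(L-i)^{p-1}$. The Markov property and induction give $\mathbb EL^p\le p!\,t_{\rm hit}^{p-1}\,\mathbb EL$. Therefore
$$\mathbb Ee^{L/(2t_{\rm hit})}\le1+\mathbb EL/t_{\rm hit}.$$
Expected return times are at most $1/\mu_{\min}$. So the time $L_x$ needed for $m$ visits to $x$ satisfies
$$\mathbb Ee^{L_x/(2t_{\rm hit})}\le2e^{m/(\mu_{\min}t_{\rm hit})}.$$
Summing over $x$ and applying Jensen's inequality bounds the expected length of a round:
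$$\mathbb E\max_xL_x\le2m/\mu_{\min}+2t_{\rm hit}\ln(2|\mathcal S||\mathcal A|).$$
This proves Remark 5.2.

## C Proofs for Whittle Indices

### C.1 Proof of Theorem 6.1

On the event (5), $|\hat D_t(s)-D_z(s)|\le\theta$ whenever $|z-z_t|\le2/n$. Together with $D_1=-1$, this gives
$$D_{Z(s)}(s)>0>D_{Z'(s)}(s).$$
Part (a) follows. We also get $Z(s)<1$ and $Z'(s)>-1$.

Every $z\ge Z(s)$ is within $2/n$ of a grid point strictly above $Z(s)$, where $\hat D\le\theta$. Every $z\le Z'(s)$ is within $2/n$ of a grid point strictly below $Z'(s)$, where $\hat D\ge-\theta$. Hence
$$D_z(s)\le2\theta\ \text{ for }z\ge Z(s),\qquad D_z(s)\ge-2\theta\ \text{ for }z\le Z'(s).\tag{12}$$

In part (b), (12) shows that every chosen action is within $2\theta$ of maximizing $q^z(s,\cdot)$. Averaging (1) over the stationary distribution of the policy shows that its gain is at least $g^z-2\theta$. Dividing by $1-|z|=1/(1+|\lambda|)$ proves (b).

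For part (c), we have $|D_z(s)|\le2\theta$ at both $z=Z(s)$ and $z=Z'(s)$. Now apply $\kappa$-regularity. ∎

### C.2 Proof of Theorem 6.2

It suffices to treat discounted arms with $\gamma=1-1/\tau$. Their transformed kernels $\gamma P+(1-\gamma)\mathbf 1_o$ satisfy Assumption 3.1 and have the same functions $\alpha_\lambda$. A transition of the transformed arm can be simulated from one transition of the original.

**The arms.** We adapt the self-loop construction of Azar et al. (2013). Let $J=\lfloor(N-3)/2\rfloor$. The states are as follows.

- State $o$ is absorbing, with reward $0$. Any leftover state is a copy of $o$.
- State $u$ is absorbing, with reward $a$.
- For $0\le i\le J$, state $y_i$ has reward $1$. Under either action it moves to $o$ with probability $p_i$, and otherwise stays.
- For $1\le i\le J$, the active action at $s_i$ earns $1-2\kappa$ and moves to $y_i$ or $o$ with equal probability. The passive action earns $0$. It moves to $y_0$ with probability $1/2$, to $u$ with probability $(1-2\kappa)/(\tau-1)$, and otherwise to $o$.

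Under penalty $\lambda$, the optimal values satisfy
$$V(o)=\tau(-\lambda)^+,\qquad V(u)=\tau(1-\lambda)^+,\qquad V(y_i)=V(o)+\frac1{1-\gamma+\gamma p_i}.$$
Set $p_0=1/(\tau-1)$, so that $V(y_0)-V(o)=\tau/2$. Let $d=8\kappa\varepsilon\le1/2$, and define $p'$ by
$$\frac1{1-\gamma+\gamma p'}=\frac\tau2+\frac{2d}\gamma.$$
Since $2d/\gamma\le\tau/2$, we have $0\le p'<p_0$. Taking reciprocals gives $p_0-p'\le8dp_0^2$. For $i\ge1$, we allow $p_i\in\{p_0,p'\}$.

**Indices and regularity.** Put $d_i=0$ if $p_i=p_0$, and $d_i=d$ otherwise. Then
$$\alpha_\lambda(s_i)=d_i+1-2\kappa-\lambda-(1-2\kappa)\big[(1-\lambda)^+-(-\lambda)^+\big].$$
This equals $d_i-2\kappa\lambda$ on $[0,1]$ and has slope $-1$ elsewhere. Its only zero is $\lambda_i=d_i/(2\kappa)\in\{0,4\varepsilon\}$. Consequently,
$$|D_z(s_i)|\ge2\kappa\,\big|z-(1-|z|)\lambda_i\big|\ge\kappa\,|z-z^*(s_i)|.$$
The last step holds because $z-(1-|z|)\lambda_i$ has slopes $1\pm\lambda_i\ge1/2$.

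At $o$ and each $y_i$, we have $D_z=-z$. At $u$, we have $D_z=1-|z|-z$, whose absolute value is at least $\frac23|z-\frac12|$. Each of these functions changes sign once, from positive to negative. So all these arms are indexable and $\kappa$-regular.

The two possible values of $z^*(s_i)$ differ by $4\varepsilon/(1+4\varepsilon)>2\varepsilon$.

**Change of measure.** Run the algorithm on the arm with $p_i=p'$ for all $i\ge1$. Let $T_i$ count its samples at $y_i$. We may assume that its expected total number of samples is finite.

The event that its estimate at $s_i$ is correct for this arm has probability at least $3/4$. If only $p_i$ is changed to $p_0$, the same event has probability at most $1/4$. Let $\operatorname{kl}$ denote Bernoulli relative entropy. The chain rule and data processing (Kaufmann et al., 2016, Lemma 1) give
$$\mathbb E[T_i]\operatorname{kl}(p',p_0)\ge\operatorname{kl}(3/4,1/4)=\tfrac12\ln3.$$
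Since $p_0\le1/2$,
$$\operatorname{kl}(p',p_0)\le\frac{(p_0-p')^2}{p_0(1-p_0)}\le128d^2p_0^3.$$
Thus $\mathbb ET_i\ge c\tau^3/(\kappa\varepsilon)^2$. Summing over the $J\ge N/6$ values of $i$ proves the theorem. ∎

## D Speedy Q-Learning With and Without Batches

**Proof of Theorem 5.3(a).** At $z=1$, the table $Q^*$ solves (1) for the transformed kernel. Both $Q_n$ and $Q^*$ vanish at $o$. Hence $\|Q_n-Q^*\|_\infty\le\operatorname{sp}(Q_n-Q^*)$, and Theorem 5.2 applies. ∎

**Proof of Theorem 5.3(b).** As in the lower bound of Li et al. (2024) for ordinary Q-learning, the error comes from maximizing over tied actions.

Take layers $0,\dots,H$, each with $2H$ states. The states of layer $0$ are absorbing. Half of them have reward $1$ and half have reward $0$. In layer $j\ge1$, both actions have reward $0$ and lead to a uniform state of layer $j-1$.

Multiply all tables by $n$, so that
$$\nabla Q_t(s,a)=R+\gamma\Delta_{t-1}(S').$$
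By induction, $0\le\Delta_t\le H$. Let $\operatorname{Var}_j$ denote variance over a uniform state of layer $j$, and set $v_j=\sum_{t=0}^{n-1}\mathbb E\operatorname{Var}_j(\Delta_t)$. In layer $0$ we have $\Delta_t=RH(1-\gamma^t)$. So $v_0\ge cH^2n$ for $n\ge2H$.

Fix $s$ in layer $j\ge1$. The difference $G_t=Q_t(s,1)-Q_t(s,0)$ is a martingale with increments bounded by $H$, and $\mathbb EG_n^2=2\gamma^2v_{j-1}$.

Let $Y_t(s)$ be the increment in round $t$ of an action that was greedy for $Q_{t-1}$. Put $L_t(s)=\Delta_t(s)-Y_t(s)\ge0$. The increments of the two actions have the same conditional mean, and $V_n(s)$ exceeds the average of the two action values by $|G_n|/2$. Therefore
$$\ell_j:=\sum_{t=1}^n\mathbb EL_t(s)=\tfrac12\mathbb E|G_n|\le\tfrac12H\sqrt n.$$
By symmetry, $\ell_j$ is the same for all states of the layer.

*The variance persists across layers.* Given the past, the $2H$ variables $Y_t(s)$ in layer $j$ are independent and identically distributed. Thus
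$$\mathbb E\operatorname{Var}_j(Y_t)=\gamma^2\Big(1-\frac1{2H}\Big)\mathbb E\operatorname{Var}_{j-1}(\Delta_{t-1}).$$
Since $0\le Y_t\le H$ and $L_t\ge0$, we also have $\operatorname{Var}_j(\Delta_t)\ge\operatorname{Var}_j(Y_t)-2H\bar L_t$, where the bar denotes the layer average. Summing over $t$ gives
$$v_j\ge\gamma^3v_{j-1}-H^2-2H\ell_j\ge\gamma^3v_{j-1}-2H^2\sqrt n.$$
As $\gamma^H\ge1/4$, it follows that $v_j\ge v_0/64-2H^3\sqrt n\ge cH^2n$ for all $j\le H$, once $n\ge CH^2$.

Azuma's inequality gives $\mathbb EG_n^4\le CH^4n^2$. Hölder's inequality then yields
$$2\ell_j=\mathbb E|G_n|\ge\frac{(\mathbb EG_n^2)^{3/2}}{(\mathbb EG_n^4)^{1/2}}\ge cH\sqrt n.$$

*The bias accumulates.* Let $B_j$ be the average of $\mathbb EV_n-nV^*$ over layer $j$. Then $B_0\ge-H^2$. Summing $\Delta_t=Y_t+L_t$ over $t$, and using $V_{n-1}\ge V_n-H$, gives
$$B_j\ge\gamma B_{j-1}-H+\ell_j.$$
Hence $B_H\ge cH^2\sqrt n-2H^2$. Divide by $n$ to undo the scaling. The error in action values is at least the error in state values, which proves the claim for $n\ge CH^2$. ∎
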